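# Perturbed Ornstein–Uhlenbeck stationary distributions: reweighted expansions for bounded drifts of any size, and their factorial rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be obtained by adding a drift $\beta$ to an ergodic Ornstein–Uhlenbeck process $X$ in $\mathbb R^d$. Gobet and She expanded the stationary distribution of $Y$ to second order, for $X$ reversible and non-degenerate and $\beta$ smooth and bounded with a small gradient. We show that the full series can diverge under their hypotheses, and that it converges once its terms are multiplied by suitable scalar weights. For non-degenerate noise, without reversibility and for every bounded measurable $\beta$, the error at order $n$ is at most $C^{n+1}(n!)^{-1/(2d)}$, in $L^2$ of the Gaussian measure and hence in total variation. A factorial rate with a smaller exponent holds for hypoelliptic noise, if $\beta$ acts in the directions of the noise. For every reversible non-degenerate $X$, the exponent $1/(2d)$ is optimal: there are arbitrarily small $C^3$ drifts for which no choice of weights improves it.

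**Keywords:** invariant measure, non-reversible diffusion, perturbation series, resummation, optimal rate.

## 1 Introduction

**The problem.** Let $W$ be a $q$-dimensional Brownian motion, $A$ a $d\times d$ matrix and $\Sigma$ a $d\times q$ matrix. We compare the two equations
$$dY_t=[-AY_t+\beta(Y_t)]\,dt+\Sigma\,dW_t,\tag{1.1}$$
$$dX_t=-AX_t\,dt+\Sigma\,dW_t.\tag{1.2}$$
The stationary law $\mu^X$ of the Ornstein–Uhlenbeck (OU) process $X$ is Gaussian. The aim is to compute the stationary law $\mu^Y$ from expectations that involve only $X$.

Gobet and She [GS16, Theorems 1 and 2] obtained the first two terms of an expansion $\mu^Y\approx(1+c_1+c_2+\cdots)\mu^X$, where $c_k$ is homogeneous of degree $k$ in $\beta$. They assume that $X$ is reversible, $\Sigma\Sigma^\top$ is invertible, $\beta\in C_b^3$, and $|\nabla\beta|_\infty$ is below a contraction threshold. Their error is measured on $C^3_b$ test functions.

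We keep the same correction terms and give them scalar weights:
$$\mu^Y\approx\Big(1+\sum_{k=1}^n w_{n,k}\,c_k\Big)\mu^X.\tag{1.3}$$
For the upper bounds we assume only that $X$ is stable and hypoelliptic, and that $\beta=\Sigma b$ with $b$ bounded and measurable.

- Theorem 1 gives explicit weights, depending on $\beta$ only through $|b|_\infty$, for which (1.3) converges geometrically with dimension-free constants.
- Theorem 2 gives least-squares weights for which the error decays factorially. For non-degenerate noise it is at most $C^{n+1}(n!)^{-1/(2d)}$.
- Theorem 3 shows that, for each reversible non-degenerate $X$ and a dense set of drifts, no weights achieve an exponent larger than $1/(2d)$.

Some reweighting is necessary. Example 1 satisfies all the hypotheses of [GS16], and yet $\sum_kc_k$ diverges.

**Background results.** Expansions to all orders are known for small perturbations. They are Neumann series, valid under a condition on a spectral radius: see [LS16, Theorem 5.2], and [IOS17, Proposition 2] for Langevin dynamics on a torus. For bounded perturbations of any size of the standard OU operator, Shigekawa [Shi87] proved the existence of a square-integrable invariant density. Dimension-free integrability bounds are given in [BKS21]. These results on large drifts do not provide an expansion.

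Our summation devices are classical. Theorem 1 uses a conformal change of the expansion parameter. The weights of Theorem 2 are those of reduced rank extrapolation, a Krylov method equivalent to GMRES (see [Sid88]). The bound of its residual by a product of singular values is due to Moret [Mor97]. Superlinear bounds for convection–diffusion problems on bounded domains appear in [AK07, FKLR26].

What we add is an explicit resolvent bound for drifts of any size, a singular value estimate that covers hypoelliptic noise, and a matching lower bound in the reversible non-degenerate case. The lower bound does not follow from worst-case results for Krylov methods, because here a single vector field determines both the operator and the right-hand side. We know of no earlier determination of the optimal rate in (1.3).

**Approximation strategy.** The density $\rho=d\mu^Y/d\mu^X$ solves $\rho=1+K\rho$ for a compact operator $K$ that is linear in $\beta$, and $c_k=K^k1$. We invert $I-K$ by using the positivity of the perturbed semigroup, which requires no smallness. The singular values of $K$ are controlled by the small-time covariance of $X$. For the lower bound, we build rotation fields for which $K$ has $n$ well-spread eigenvalues of size $n^{-1/(2d)}$, and superpose them with random coefficients.

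**Outline of the paper.** Section 2 contains the estimates on $X$, $K$ and $Y$. The three theorems are stated and proved in Section 3. Section 4 expresses the corrections and the weights through expectations that can be simulated.

**Notations and basic definitions.**

*Functions.* We write $\gamma=\mu^X$, $L^p=L^p(\gamma)$ and $\|f\|_p=(\int|f|^pd\gamma)^{1/p}$ for $p>0$. The pairing $\langle f,h\rangle=\int fh\,d\gamma$ is bilinear, also for complex functions. The total variation norm of $f\gamma$ is $\|f\|_1\le\|f\|_2$. The space $C_b^3$ carries the supremum norm of the derivatives of order $0$ to $3$.

*Operators.* $\|\cdot\|$ is the operator norm, on Euclidean space or on $L^2$. The singular values of an operator $F$ on $L^2$ are $s_j(F)=\min\{\|F-F'\|:\operatorname{rank}F'<j\}$. With $\operatorname{vol}(f_1,\dots,f_n)$ the square root of the Gram determinant, we have
$$\operatorname{vol}(Ff_1,\dots,Ff_n)\le s_1(F)\cdots s_n(F)\operatorname{vol}(f_1,\dots,f_n).\tag{1.4}$$

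## 2 Preliminary results

The following assumptions hold throughout.

**(A-i)** The eigenvalues of $A$ have positive real parts.

**(A-ii)** The matrix $V_t=\int_0^te^{-As}\Sigma\Sigma^\top e^{-A^\top s}ds$ is invertible for $t>0$ (Kalman's condition).

**(A-iii)** $\beta=\Sigma b$, where $b:\mathbb R^d\to\mathbb R^q$ is Borel and $M:=|b|_\infty<\infty$.

If $\Sigma\Sigma^\top$ is invertible, then (A-ii) is automatic and (A-iii) allows every bounded Borel $\beta$.

### 2.1 The generalized Ornstein–Uhlenbeck process

We take $X$ stationary, with law $\gamma=\mathcal N(0,V)$, $V=V_\infty$, and semigroup $P_t$. Its time reversal $\widehat X$ solves (1.2) with $A$ replaced by $VA^\top V^{-1}$, as one sees by comparing covariances.

Put $S_t=V^{-1/2}e^{-At}V^{1/2}$, so that $I-S_tS_t^\top=V^{-1/2}V_tV^{-1/2}$. Let $d_*$ be the order of vanishing at $t=0$ of the analytic function $\det V_t$. Define
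$$T=\inf\{t:\|S_t\|\le e^{-1}\},\qquad\theta=M\sqrt T,\qquad C_X^2=16\sup_{0<t\le T}t\Big(\frac{4\det V}{\det V_t}\Big)^{1/d_*}.\tag{2.1}$$
These quantities are finite. We have $d_*=d$ if $\Sigma\Sigma^\top$ is invertible, and $d_*>d$ otherwise. For example, if $A=a\,\mathrm{Id}$, then $T=1/a$ and $C_X\le9/\sqrt a$ in every dimension.

**Proposition 1.**

(i) *For every polynomial $h$,*
$$h(X_t)=P_th(X_0)+\int_0^t\Sigma^\top\nabla P_{t-s}h(X_s)\cdot dW_s,\qquad\int_0^t\|\Sigma^\top\nabla P_sh\|_2^2\,ds\le\|h\|_2^2.\tag{2.2}$$

(ii) *$P_T$ has norm at most $e^{-1}$ on the centered functions of $L^2$. Moreover $\|P_Th\|_{8/3}\le\|h\|_{4/3}$, and $\langle f,P_Th\rangle\ge\|f\|_{1/2}\|h\|_{1/2}$ for $f,h\ge0$.*

(iii) *$\sum_js_j(P_t)^2=\det V/\det V_t$.*

(iv) *Let $G(t)=\|V_t^{-1/2}e^{-At}\Sigma\|$. Then $G(t)=O(t^{-1/2})$ as $t\to0$, and $G(t)=O(e^{-\lambda t})$ as $t\to\infty$ for every $\lambda<\min\operatorname{Re}\operatorname{spec}(A)$.*

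*Proof.* Part (i) follows from Itô's formula and the Itô isometry.

For (ii) and (iii), use coordinates in which $V=\mathrm{Id}$. For a contraction $S$, set
$$\mathcal M_Sh(x)=\int h\big(Sx+(I-SS^\top)^{1/2}y\big)\gamma(dy).$$
This is a Markov operator preserving $\gamma$, and $P_t=\mathcal M_{S_t}$ (see [CG96]). We have the factorization $P_T=\mathcal M_{e^{-1}I}\,\mathcal M_{eS_T}$. By Jensen's inequality, $\mathcal M_{eS_T}$ does not increase $\|\cdot\|_p$ for $p\ge1$, and does not decrease $\|\cdot\|_{1/2}$ on non-negative functions. Part (ii) therefore follows from three classical facts about $\mathcal M_{rI}$, used with $r=e^{-1}$:

- it has norm $r$ on the centered functions of $L^2$;
- it is a contraction from $L^p$ to $L^{p'}$ if $1<p<p'$ and $r^2\le(p-1)/(p'-1)$ [Nel73];
- $\langle f,\mathcal M_{rI}h\rangle\ge\|f\|_p\|h\|_{p'}$ if $f,h\ge0$, $p,p'\in(0,1)$ and $r^2\le(1-p)(1-p')$ [Bor82].

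Let $r_1,\dots,r_d$ be the singular values of $S_t$. The singular value decomposition of $S_t$ shows that those of $P_t$ are the numbers $\prod_ir_i^{\alpha_i}$, $\alpha\in\mathbb N^d$. Their squares sum to $1/\det(I-S_tS_t^\top)$, which proves (iii).

Finally, $G(t)^2\le\operatorname{Tr}(V_t^{-1}\dot V_t)=\frac d{dt}\log\det V_t=d_*/t+O(1)$ near $0$. The bound at infinity follows from (A-i). ∎

### 2.2 The correction operator

Define
$$H_t(y,x)=\big(e^{-At}\beta(y)\big)\cdot V_t^{-1}\big(x-e^{-At}y\big),$$
$$Kf(x)=\int_0^\infty\mathbb E\big[f(\widehat X_t)H_t(\widehat X_t,x)\,\big|\,\widehat X_0=x\big]\,dt.\tag{2.3}$$
Let $K_t$ denote the same integral restricted to $(0,t)$.

**Proposition 2.** *The operator $K$ is bounded on $L^1$ and on $L^2$, and $Kf$ is always centered. For $f\in L^2$ and polynomial $h$,*
$$\langle K_tf,h\rangle=\int_0^t\langle f,\beta\cdot\nabla P_sh\rangle\,ds,\qquad0<t\le\infty.\tag{2.4}$$
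*Moreover $K=K_t+P_t^*K$ on $L^2$, and*
$$\|K\|\le2\theta,\qquad s_j(K)\le\tfrac12C_XM\,j^{-1/(2d_*)}.\tag{2.5}$$

*Proof.* Given $X_0=y$, the variable $H_t(y,X_t)$ is centered Gaussian with variance at most $M^2G(t)^2$. The integrand of (2.3) equals $\mathbb E[f(X_0)H_t(X_0,X_t)\mid X_t=x]$. Its $L^p$ norm is therefore at most $MG(t)\|f\|_p$ for $p=1,2$, and $G$ is integrable.

Differentiating the Gaussian transition density gives
$$\mathbb E[H_t(y,X_t)h(X_t)\mid X_0=y]=\beta(y)\cdot\nabla P_th(y).$$
This proves (2.4). The centering and the identity $K=K_t+P_t^*K$ follow from (2.4).

By (2.2) and the Cauchy–Schwarz inequality, $\|K_t\|\le M\sqrt t$. Taking $t=T$ gives $\|K\|\le\theta+e^{-1}\|K\|$, so $\|K\|\le2\theta$.

Given $j$, let $t=C_X^2j^{-1/d_*}/16$. We must show that $s_j(K)\le2M\sqrt t$. If $t>T$, this follows from $\|K\|\le2\theta$. If $t\le T$, then (2.1) and Proposition 1(iii) give $\sum_is_i(P_t)^2\le j/4$, so $s_j(P_t)\le1/2$. Write $P_t^*=F+E$ with $\operatorname{rank}F<j$ and $\|E\|\le1/2$. Then
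$$K=(I-E)^{-1}K_t+(I-E)^{-1}FK.$$
The first term has norm at most $2M\sqrt t$, and the second has rank less than $j$. ∎

### 2.3 The perturbed Ornstein–Uhlenbeck process

By Girsanov's theorem, (1.1) has a weak solution that is unique in law. Its semigroup is
$$P_t^\beta h(x)=\mathbb E_x[\mathcal E_th(X_t)],\qquad\mathcal E_t=\exp\Big(\int_0^tb(X_s)\cdot dW_s-\frac12\int_0^t|b(X_s)|^2ds\Big).$$
We use the standard bound
$$\mathbb E_x[\mathcal E_t^p]\le e^{p(p-1)M^2t/2},\qquad p\in\{-1,2,3\}.\tag{2.6}$$
In particular $P_t^\beta$ is bounded on $L^2$. Its adjoint $Q_t$ preserves positivity and integrals, and describes the evolution of densities.

**Lemma 1.** *Let $g,r\in L^2$ be such that $g-K(g+r)$ is constant. Then $\|Q_tg-g\|_2\le e^{M^2t}\|r\|_2$ for all $t\ge0$.*

*Proof.* Let $h$ be a polynomial. We have $\langle Q_tg,h\rangle=\mathbb E[g(X_0)\mathcal E_th(X_t)]$ and $d\mathcal E_s=\mathcal E_sb(X_s)\cdot dW_s$. So (2.2) and the Itô isometry give
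$$\langle Q_tg,h\rangle=\langle g,P_th\rangle+\int_0^t\langle Q_sg,\beta\cdot\nabla P_{t-s}h\rangle\,ds.$$
On the other hand, $g=P_t^*g+K_t(g+r)$ by Proposition 2. Subtracting, we find that $v_t=Q_tg-g$ satisfies
$$\langle v_t,h\rangle=\int_0^t\langle v_s-r,\beta\cdot\nabla P_{t-s}h\rangle\,ds.$$
By (2.2) and the density of polynomials, $\|v_t\|_2^2\le2M^2\int_0^t(\|v_s\|_2^2+\|r\|_2^2)\,ds$. Gronwall's lemma concludes. ∎

Set
$$\kappa=2\quad\text{if }\theta\le\tfrac14,\qquad\kappa=2^{19}e^{12\theta^2}\quad\text{if }\theta>\tfrac14.$$
The next proof combines a gain of integrability with a uniform positivity estimate, in the spirit of Hino [Hin00].

**Proposition 3.** *The operator $I-K$ is invertible on $L^2$, with $\|(I-K)^{-1}\|\le\kappa$. Equation (1.1) has a unique stationary distribution, namely $\mu^Y=\rho\gamma$ with $\rho=(I-K)^{-1}1$.*

*Proof.* For $\theta\le1/4$ the bound follows from (2.5). In general $K$ is compact, so by the Fredholm alternative it suffices to prove $\|f\|_2\le\kappa\|r\|_2$ for real $f$ and $r=f-Kf$.

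Put $g=Kf$, $\Lambda=e^{\theta^2}$ and $\eta=\Lambda\|r\|_2$. Then $g$ is centered and $g=K(g+r)$. Lemma 1 gives $\|Q_Tg-g\|_2\le\eta$. We claim that
$$\|g\|_2\le2^{18}\Lambda^{11}\eta.\tag{2.7}$$
Since $f=g+r$, this is enough. We may assume that $\|g\|_2>2\eta$.

By Hölder's inequality and (2.6), $|P_T^\beta h|\le\Lambda(P_T|h|^{3/2})^{2/3}$. Proposition 1(ii) then gives $\|P_T^\beta h\|_4\le\Lambda\|h\|_2$. By duality and interpolation,
$$\tfrac12\|g\|_2\le\|Q_Tg\|_2\le\Lambda\|g\|_{4/3}\le\Lambda\|g\|_1^{1/2}\|g\|_2^{1/2}.$$
Thus $m:=\|g^+\|_1=\|g^-\|_1$ satisfies $\|g\|_2\le8\Lambda^2m$.

Changing the sign of $f$ if necessary, we may assume that $E=\{Q_Tg\le0\}$ has $\gamma(E)\ge1/2$. The function $Q_Tg$ is centered and $\|Q_Tg\|_1\ge2m-\eta$. Therefore
$$\langle Q_Tg^+,\mathbf 1_E\rangle=-\tfrac12\|Q_Tg\|_1+\langle Q_Tg^-,\mathbf 1_E\rangle\le\eta/2.\tag{2.8}$$
The probability density $\varphi=g^+/m$ has $\|\varphi\|_2\le8\Lambda^2$, and Hölder's inequality gives $1=\|\varphi\|_1^3\le\|\varphi\|_{1/2}\|\varphi\|_2^2$. Hence $\langle\varphi,P_T\mathbf 1_E\rangle\ge2^{-8}\Lambda^{-4}$ by Proposition 1(ii). By the Cauchy–Schwarz inequality and (2.6),
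$$\langle\varphi,P_T\mathbf 1_E\rangle^2\le\mathbb E[\varphi(X_0)\mathcal E_T^{-1}]\;\mathbb E[\varphi(X_0)\mathcal E_T\mathbf 1_E(X_T)]\le\Lambda\langle Q_T\varphi,\mathbf 1_E\rangle.$$
So the left side of (2.8) is at least $2^{-16}\Lambda^{-9}m\ge2^{-19}\Lambda^{-11}\|g\|_2$. This proves (2.7).

The function $\rho=1+K\rho$ has integral $1$, and $Q_t\rho=\rho$ by Lemma 1 with $r=0$. For $t>0$, all the kernels $P_t^\beta(x,\cdot)$ are equivalent to $\gamma$. Hence so is every nonzero finite positive invariant measure. The two Jordan parts of an invariant finite signed measure are invariant and mutually singular, so one of them vanishes. Applied to $\rho\gamma$, this gives $\rho\ge0$. Applied to the difference of two stationary distributions, it gives uniqueness. ∎

## 3 Main approximation results

Assumptions (A-i) to (A-iii) remain in force. The following one, which is part of the setting of [GS16], is needed only for the lower bound.

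**(A-iv)** $\Sigma\Sigma^\top$ is invertible and $A\Sigma\Sigma^\top$ is symmetric.

### 3.1 Strategy

**Correction terms.** Set $c_0=1$ and $c_k=K^k1$. If $\theta<1/2$, then (2.5) gives the usual Neumann series estimate
$$\Big\|\rho-\sum_{k=0}^nc_k\Big\|_2\le\frac{(2\theta)^{n+1}}{1-2\theta}.\tag{3.1}$$
Apply (3.1) to $\varepsilon\beta$ and compare powers of $\varepsilon$. This identifies $c_1$ and $c_2$ with the terms $c_1$ and $c_{21}+c_{22}$ of [GS16], under the hypotheses of that paper. Those hypotheses do not make the series converge.

**Example 1.** Let $d=1$, $A=1$, $\Sigma=\sqrt2$ and $\beta=B'$, where $B(x)=mx+\frac12\cos x$. Since $|\beta'|_\infty=1/2$, the hypotheses of [GS16] hold for every $m$. We show that $\sum_kc_k$ diverges in $L^1$ when $m$ is large.

For real $z$, the drift $z\beta$ has stationary density $e^{zB}/Z(z)$ with respect to $\gamma$, where $Z(z)=\int e^{zB}d\gamma$. Suppose that $\sum_kc_k$ converges in $L^1$. The identity $Z(z)\sum_kz^kc_k=e^{zB}$ holds for small real $z$, and so extends to $|z|<1$. Hence $Z$ has no zero in the unit disc.

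Now write $m=Le^L/4$ and $y=v-iL$ with $v\in\mathbb C$. A shift of contour gives
$$e^{-y^2/2}Z(y/m)=\int\exp\Big(\frac y{2m}\cos(x+y)\Big)\gamma(dx)\;\xrightarrow[L\to\infty]{}\;\Phi(-ie^{iv}),$$
locally uniformly in $v$, where $\Phi(u)=\sum_ke^{-k^2/2}u^k/k!$. The function $\Phi$ is entire, non-constant and of order zero, so it has a zero. This zero is not the origin. By Hurwitz's theorem, for large $L$ the function $Z$ vanishes at a point $(v_L-iL)/m$ with $v_L$ bounded. This point tends to $0$, a contradiction.

**Reweighting.** Given real weights $w_1,\dots,w_n$, set $w_0=1$ and $\rho_n=\sum_{k=0}^nw_kc_k$. Then
$$(I-K)(\rho-\rho_n)=c_1-\sum_{k=1}^nw_k(c_k-c_{k+1}).\tag{3.2}$$
The right side involves only the correction terms. By Proposition 3, its norm controls the error.

### 3.2 Expansions of arbitrary order

**Theorem 1 (Explicit weights).** *Assume (A-i) to (A-iii), with $M>0$. Put $u_0=1-e^{-8\kappa\theta}$ and $\vartheta=2u_0/(1+u_0)<1$. Let $\zeta_1,\zeta_2,\dots$ be independent, with $\mathbb P(\zeta_i=j)=u_0^j/(8\kappa\theta j)$ for $j\ge1$. Set*
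$$w_{n,k}=\mathbb P(\zeta_1+\dots+\zeta_k\le n).$$
*Then, for all $n\ge0$,*
$$\Big\|\rho-1-\sum_{k=1}^nw_{n,k}c_k\Big\|_2\le\frac{2\kappa\,\vartheta^{n+1}}{1-\vartheta}.$$

The weights and the bound depend on $(d,A,\Sigma,\beta)$ only through $\theta$. Weights adapted to $\beta$ converge much faster.

**Theorem 2 (Factorial rate).** *Assume (A-i) to (A-iii), and let $n\ge1$. Let $w_{n,1},\dots,w_{n,n}$ minimize the $L^2$ norm of the right side of (3.2), and let $\varepsilon_n$ be the minimum. Then $\rho_n=1+\sum_{k=1}^nw_{n,k}c_k$ satisfies*
$$\frac{\varepsilon_n}{1+2\theta}\le\|\rho-\rho_n\|_2\le\kappa\,\varepsilon_n\le\kappa^{\,1+(C_XM)^{2d_*}}\,\frac{(C_XM)^{n+1}}{(n!)^{1/(2d_*)}}.\tag{3.3}$$
*If $\Sigma\Sigma^\top$ is invertible, then $d_*=d$.*

For fixed $n$, the error is $O(M^{n+1})$ as $M\to0$, so $\rho_n$ is an approximation of order $n$ in the sense of [GS16]. The bound involves no derivative of $\beta$, and it controls the error on every test function in $L^2$.

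**Theorem 3 (Optimality of the exponent).** *Assume (A-i) and (A-iv). Let $\beta_*$ be a bounded Borel vector field and let $\eta>0$. There exist a vector field $\beta$ with $\|\beta-\beta_*\|_{C_b^3}\le\eta$ and a constant $C$ such that, for all large $n$,*
$$\inf_{w_0,\dots,w_n\in\mathbb R}\Big\|\rho-\sum_{k=0}^nw_kc_k\Big\|_1\ge\exp\Big(-\frac{n\log n}{2d}-Cn\sqrt{\log n\,\log\log n}\Big).\tag{3.4}$$
*For this $\beta$, the best possible error and the error of Theorem 2 are thus both equal to $(n!)^{-1/(2d)+o(1)}$, in total variation as well as in $L^2$.*

With $\beta_*=0$ and $\eta$ small, the drift of Theorem 3 satisfies all the hypotheses of [GS16]. Those hypotheses therefore do not improve the worst-case exponent.

Theorem 3 concerns linear combinations of the $c_k$. We do not claim optimality for non-reversible or degenerate $X$. The constants in Theorems 1 and 2 are not optimized, and they are very large when $\theta>1/4$.

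### 3.3 Proof of Theorem 1

**Step 1) Analytic continuation.** For $s\in[0,1]$, the operator $sK$ corresponds to the drift $s\beta$. So $\|(I-sK)^{-1}\|\le\kappa$ by Proposition 3. Since $\|K\|\le2\theta$, a Neumann series shows that the $L^2$-valued map $F(z)=(I-zK)^{-1}1$ is holomorphic, with $\|F(z)\|_2\le2\kappa$, on
$$\Omega=\{z\in\mathbb C:\operatorname{dist}(z,[0,1])<2h\},\qquad h=\frac1{8\kappa\theta}.$$

**Step 2) Change of variable.** Let $z(v)=-h\log(1-u_0v)=\mathbb E[v^{\zeta_1}]$. If $|v|\le1/\vartheta$, then $1-u_0v$ has positive real part and modulus in $[(1-u_0)/2,\,2]$. Hence
$$|\operatorname{Im}z(v)|\le h\pi/2,\qquad-h\log2\le\operatorname{Re}z(v)\le1+h\log2.$$
Since $\pi^2/4+(\log2)^2<4$, it follows that $z(v)\in\Omega$. By Cauchy's inequalities, $F(z(v))=\sum_jf_jv^j$ with $\|f_j\|_2\le2\kappa\vartheta^j$.

**Step 3) Conclusion.** Near $v=0$ we have $F(z(v))=\sum_kz(v)^kc_k$. Thus
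$$f_j=\sum_{k\le j}\mathbb P(\zeta_1+\dots+\zeta_k=j)\,c_k,\qquad\sum_{j\le n}f_j=1+\sum_{k=1}^nw_{n,k}c_k.$$
Since $z(1)=1$, we also have $\sum_jf_j=\rho$. Summing the bounds on $f_j$ over $j>n$ completes the proof. ∎

### 3.4 Proof of Theorem 2

The first two inequalities of (3.3) follow from (3.2), (2.5) and Proposition 3. It remains to bound $\varepsilon_n$.

**Step 1) A product of singular values.** We prove the form of Moret's inequality [Mor97] that we need. Let $\mathcal K_n=\operatorname{span}(c_1,\dots,c_n)$ and $F=K(I-K)^{-1}$. By definition, $\varepsilon_n$ is the distance from $c_1$ to $(I-K)\mathcal K_n$. We claim that
$$\varepsilon_n\le\|c_1\|_2\prod_{j\le n}s_j(F),\qquad\operatorname{dist}_{L^2}(c_{n+1},\mathcal K_n)\le\|c_1\|_2\prod_{j\le n}s_j(K).\tag{3.5}$$
If $c_1,\dots,c_n$ are dependent, then $\mathcal K_n$ is invariant under $K$. In that case $(I-K)\mathcal K_n=\mathcal K_n$ and both left sides vanish. Otherwise, column operations give
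$$\varepsilon_n\operatorname{vol}\big((I-K)c_1,\dots,(I-K)c_n\big)=\operatorname{vol}(c_1,\dots,c_{n+1})=\operatorname{dist}_{L^2}(c_{n+1},\mathcal K_n)\operatorname{vol}(c_1,\dots,c_n).$$
The middle term is at most $\|c_1\|_2\operatorname{vol}(Kc_1,\dots,Kc_n)$. Apply (1.4) to $F$ and the vectors $(I-K)c_k$, then to $K$ and the vectors $c_k$. This gives (3.5).

**Step 2) Singular values of $F$.** We always have $s_j(F)\le\kappa s_j(K)$. Suppose that $s_j(K)\le1/2$, and write $K=K'+E$ with $\operatorname{rank}K'<j$ and $\|E\|=s_j(K)$. The operator
$$F-E(I-E)^{-1}=(I-K)^{-1}K'(I-E)^{-1}$$
has rank less than $j$. Hence $s_j(F)\le2s_j(K)$.

**Step 3) Conclusion.** By (2.5), at most $(C_XM)^{2d_*}$ indices satisfy $s_j(K)>1/2$. Also $\|c_1\|_2\le s_1(K)\le C_XM$. Therefore
$$\varepsilon_n\le C_XM\,\kappa^{(C_XM)^{2d_*}}\prod_{j\le n}\big(C_XM\,j^{-1/(2d_*)}\big),$$
which is the last inequality of (3.3). ∎

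### 3.5 Proof of Theorem 3

Under (A-iv), $V=\frac12A^{-1}\Sigma\Sigma^\top$ and $V^{-1/2}AV^{1/2}$ is symmetric. After a linear change of variables, we may assume that
$$V=\mathrm{Id},\qquad A=\operatorname{diag}(a_1,\dots,a_d),\qquad\Sigma\Sigma^\top=2A.$$
The generator of $X$ is then $-\mathcal L$, where $\mathcal L=\sum_ia_i\partial_i^*\partial_i$ and $\partial_i^*=x_i-\partial_i$. We write $K[\beta]$ and $c_k[\beta]$ when the drift varies. Polynomials form a core for $\mathcal L$, so (2.4) gives
$$\langle K[\beta]f,\mathcal Lu\rangle=\langle f,\beta\cdot\nabla u\rangle,\qquad f\in L^2,\ u\in\operatorname{Dom}\mathcal L.\tag{3.6}$$

Put $m_n=n(n+1)/2$. Steps 1 to 4 establish the following proposition. In those steps, the positive constants $c,C,C_i$ depend only on $d$ and $A$.

**Proposition 4.** *For all large $n$, there are a real vector field $\beta^{[n]}$ with $\|\beta^{[n]}\|_{C_b^3}\le1$ and complex functions $\varphi_1,\dots,\varphi_n$ with $|\varphi_j|_\infty\le1$ such that*
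$$D_n(\beta):=\det\big(\langle c_k[\beta],\varphi_j\rangle\big)_{1\le j,k\le n}\quad\text{satisfies}\quad|D_n(\beta^{[n]})|\ge e^{-Cn^2}n^{-m_n/(2d)}.$$

The map $D_n$ is a homogeneous polynomial of degree $m_n$ in $\beta$. It is therefore enough to find such a field with norm at most $C$.

**Step 1) Dimension one.** Take $\beta\equiv a_1$. By (3.6), $c_k=\mathrm{He}_k/k!$, where $\mathrm{He}_k$ is the monic Hermite polynomial. With $\mathsf P_j$ the Legendre polynomials, let
$$\varphi_j(x)=\mathsf P_j(x/\sqrt n)\,e^{(x^2-n)/2}\,\mathbf 1_{|x|\le\sqrt n}.$$
Then $|\varphi_j|\le1$, and $\langle c_k,\varphi_j\rangle=0$ for $k<j$. We have $\int_{-1}^1t^k\mathsf P_k(t)\,dt=2^{k+1}(k!)^2/(2k+1)!\ge4^{-k}$ and $k!\le n^k$. Thus
$$\langle c_k,\varphi_k\rangle\ge\frac{e^{-n/2}\,n^{(k+1)/2}}{\sqrt{2\pi}\;4^k\,k!}\ge e^{-Cn}n^{-k/2}.$$
Taking the product over $k\le n$ proves Proposition 4 for $d=1$.

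**Step 2) Approximate eigenfunctions for $d\ge2$.** Let $N=\lceil n^{1/d}\rceil$, $\bar a=(a_1+a_2)/2$ and
$$J=-i(x_1\partial_2-x_2\partial_1)=-i(\partial_1^*\partial_2-\partial_2^*\partial_1).$$
For $\nu>0$, the Hermitian matrix $\begin{pmatrix}a_1&i\nu\\-i\nu&a_2\end{pmatrix}$ has eigenvalues $\bar a\mp s$, where
$$s=s(\nu)=\big(\nu^2+(a_1-a_2)^2/4\big)^{1/2}.$$
Diagonalize it. This gives operators $\mathsf d_1,\mathsf d_2$, obtained from $\partial_1,\partial_2$ by a unitary matrix, such that, with $\mathsf d_i=\partial_i$ for $i\ge3$,
$$\mathcal L-\nu J=(\bar a-s)\mathsf d_1^*\mathsf d_1+(\bar a+s)\mathsf d_2^*\mathsf d_2+\sum_{i\ge3}a_i\mathsf d_i^*\mathsf d_i,\qquad[\mathsf d_i,\mathsf d_j^*]=\delta_{ij}.$$
The polynomials $e_\alpha^\nu=\prod_i(\alpha_i!)^{-1/2}(\mathsf d_i^*)^{\alpha_i}1$, $\alpha\in\mathbb N^d$, form an orthonormal basis of $L^2$, and
$$(\mathcal L-\nu J)e_\alpha^\nu=\big(\ell(\alpha)-s\,m(\alpha)\big)e_\alpha^\nu,\tag{3.7}$$
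where
$$\ell(\alpha)=\bar a(\alpha_1+\alpha_2)+\sum_{i\ge3}a_i\alpha_i,\qquad m(\alpha)=\alpha_1-\alpha_2.$$

Fix an integer $L\ge2a_{\max}/\bar a$. Let $\mathcal I$ be the set of the $N^d$ indices $\alpha$ with
$$N\le m(\alpha)<2N,\qquad LN\le\alpha_i<(L+1)N\quad(2\le i\le d).$$
For $\alpha\in\mathcal I$ we have $2a_{\max}\le\ell(\alpha)/m(\alpha)\le C$. We can therefore define $\nu_\alpha\in[c,C]$ by $s(\nu_\alpha)=\ell(\alpha)/m(\alpha)$. The polynomial $e_\alpha:=e_\alpha^{\nu_\alpha}$ lies in the kernel of $\mathcal L-\nu_\alpha J$.

Call $(\alpha_1+\alpha_2,\alpha_3,\dots,\alpha_d)$ the *label* of $\alpha$. At most $3N^{d-1}$ labels occur in $\mathcal I$. Distinct indices with the same label have the same $\ell$ and different $m$. Since $ds/d\nu\le1$,
$$|\nu_\alpha-\nu_{\alpha'}|\ge c/N\quad\text{if }\alpha\ne\alpha'\text{ have the same label}.\tag{3.8}$$

To separate different labels, we let the angular velocity depend slightly on the position. Set
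$$\omega(x)=x_1^2+x_2^2+\sum_{i\ge3}(3N)^{i-2}x_i^2,\qquad\sigma_\alpha=2(\alpha_1+\alpha_2+1)+\sum_{i\ge3}(3N)^{i-2}(2\alpha_i+1).$$
On $\mathcal I$, each entry of the label varies by less than $3N$. So different labels give different integers $\sigma_\alpha$.

The operator $J$ is a combination of the $\mathsf d_k^*\mathsf d_l$ with $k,l\le2$. It preserves labels and changes $m$ by even integers. Next, $x_i^2=\partial_i^2+(\partial_i^*)^2+2\partial_i^*\partial_i+1$. The degree-preserving part of $\omega$ thus acts as the scalar $\sigma_\alpha$ on all basis vectors with the label of $\alpha$. The remaining part is a combination of the $\mathsf d_k\mathsf d_l$ with $k,l\le2$, the $\mathsf d_i^2$ with $i\ge3$, and their adjoints. Hence $(\omega-\sigma_\alpha)Je_\alpha$ is a combination of vectors $e_{\alpha'}^{\nu_\alpha}$ with
$$|\alpha'|=|\alpha|\pm2,\qquad2a_{\min}\le|\ell(\alpha')-\ell(\alpha)|\le2a_{\max},\qquad m(\alpha')-m(\alpha)\in2\mathbb Z.$$
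Since $s(\nu_\alpha)\ge2a_{\max}$, the eigenvalues (3.7) of these vectors have modulus at least $2a_{\min}$. So there is a polynomial $v_\alpha$ in their span such that
$$(\mathcal L-\nu_\alpha J)v_\alpha=-\nu_\alpha(\omega-\sigma_\alpha)Je_\alpha.$$

For $\delta>0$, put $\tilde u_\alpha=e_\alpha+\delta v_\alpha$ and $\tilde\nu_\alpha=\nu_\alpha e^{\delta\sigma_\alpha}$. The polynomial $\tilde u_\alpha$ is centered, has degree at most $CN$, and satisfies $\|\tilde u_\alpha\|_2\ge1$. In the expression $\mathcal L\tilde u_\alpha-\tilde\nu_\alpha(1-\delta\omega)J\tilde u_\alpha$, the terms of order $0$ and $1$ in $\delta$ cancel. The operators $\partial_i$ and $\partial_i^*$ have norm at most $\sqrt{k+1}$ on polynomials of degree at most $k$. Hence there is $C_1$ such that $\sigma_\alpha\le N^{C_1}$ and, for $\delta\le N^{-C_1}$,
$$\|\mathcal L\tilde u_\alpha-\tilde\nu_\alpha(1-\delta\omega)J\tilde u_\alpha\|_2\le\delta^2N^{C_1},\qquad\|(1-\delta\omega)J\tilde u_\alpha\|_2\le N^{C_1}.\tag{3.9}$$

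Let $P=C_1+2d+1$. If $\alpha$ and $\alpha'$ have different labels, then $\log\tilde\nu_\alpha-\log\tilde\nu_{\alpha'}$ is affine in $\delta$, with slope of modulus at least $1$. Its modulus is below $\frac14N^{-P-2d}$ only on a set of measure at most $\frac12N^{-P-2d}$. There are fewer than $N^{2d}$ pairs. Using (3.8) for equal labels, we can therefore fix $\delta\in[N^{-P},2N^{-P}]$ such that
$$|1/\tilde\nu_\alpha-1/\tilde\nu_{\alpha'}|\ge cN^{-P-2d}\quad\text{for all }\alpha\ne\alpha'\text{ in }\mathcal I.\tag{3.10}$$

**Step 3) A bounded rotation field and its eigenvalues.** Let $R=C_2\sqrt N$. Let $\chi:\mathbb R_+\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
$$\beta_0(x)=R^{-1}\chi(|x|/R)\,(1-\delta\omega(x))\,(-x_2,x_1,0,\dots,0).$$
We have $\delta(3N)^{d-2}R^2\le1$ for large $N$. So $\beta_0$ and each of its derivatives are bounded uniformly in $N$.

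The scalar factor in $\beta_0$ and the measure $\gamma$ are invariant under rotations of the $(x_1,x_2)$-plane. Hence $\beta_0\cdot\nabla$ is antisymmetric in $L^2$, and $K[\beta_0]1=0$ by (3.6). Note also that
$$-iR\,\beta_0\cdot\nabla=\chi(|x|/R)(1-\delta\omega)J.$$

Let $\mathcal H$ be the complex space of centered functions in $\operatorname{Dom}\mathcal L^{1/2}$, with norm $\|\mathcal L^{1/2}u\|_2$. It embeds compactly in $L^2$. The formula
$$(\mathcal Su,u')_{\mathcal H}=-iR\int(\beta_0\cdot\nabla u)\,\overline{u'}\,d\gamma$$
therefore defines a compact self-adjoint operator $\mathcal S$ on $\mathcal H$.

By Nelson's inequality, a polynomial $p$ of degree $k$ satisfies $\|p\|_4\le3^{k/2}\|p\|_2$. Consequently
$$\|\mathbf 1_{|x|>R}\,(1-\delta\omega)J\tilde u_\alpha\|_2\le\gamma(|x|>R)^{1/4}\,3^{CN}N^{C_1}\le e^{-N},$$
provided that $C_2$ is chosen large enough. Together with (3.9), this gives
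$$\|\mathcal S\tilde u_\alpha-\tilde u_\alpha/\tilde\nu_\alpha\|_{\mathcal H}\le C\big(\delta^2N^{C_1}+e^{-N}\big)\le CN^{-P-2d-1}\|\tilde u_\alpha\|_{\mathcal H}.$$
By the spectral theorem, $\mathcal S$ has an eigenvalue $\lambda_\alpha$ within $CN^{-P-2d-1}$ of $1/\tilde\nu_\alpha$. For large $N$, using (3.10), we obtain
$$\lambda_\alpha\in[c,C],\qquad|\lambda_\alpha-1/\nu_\alpha|\le1/N,\qquad|\lambda_\alpha-\lambda_{\alpha'}|\ge cN^{-P-2d}\quad(\alpha\ne\alpha').$$

By (3.8), an interval of length $2t$ contains at most $C(Nt+1)$ of the $\lambda_\alpha$ with a given label. It thus contains at most $CN^d(t+1/N)$ of them in all. Hence, for each $\alpha$,
$$\sum_{\alpha'\ne\alpha}\log^+\frac1{|\lambda_\alpha-\lambda_{\alpha'}|}\le\int_{cN^{-P-2d}}^1CN^d\Big(t+\frac1N\Big)\frac{dt}t\le CN^d\le Cn.$$
Keep any $n$ of these eigenvalues and call them $\lambda_1,\dots,\lambda_n$. We have shown that
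$$\prod_j\lambda_j\;\prod_{j<k}|\lambda_j-\lambda_k|\ge e^{-Cn^2}.\tag{3.11}$$

**Step 4) Exciting the eigenfunctions.** All the corrections of $\beta_0$ itself vanish, so we perturb it. Let $u_1,\dots,u_n$ be $\mathcal H$-orthonormal eigenfunctions for $\lambda_1,\dots,\lambda_n$. They belong to $\operatorname{Dom}\mathcal L$ and satisfy
$$\beta_0\cdot\nabla u_j=z_j\mathcal Lu_j,\qquad z_j=i\lambda_j/R.\tag{3.12}$$
The conjugate $\bar u_k$ is an eigenfunction for $-\lambda_k<0$, so it is $\mathcal H$-orthogonal to every $u_j$. The real function $\psi=\sum_k(u_k+\bar u_k)$ therefore satisfies $\langle\psi,\mathcal Lu_j\rangle=1$. By (3.6) and (3.12),
$$\langle K[\psi\beta_0]1,\mathcal Lu_j\rangle=z_j,\qquad\langle K[\beta_0]f,\mathcal Lu_j\rangle=z_j\langle f,\mathcal Lu_j\rangle.\tag{3.13}$$

Equation (3.12) is elliptic, with constant principal part. On the ball $B_{3R}$, its first-order coefficients and their derivatives are $O(R)$. Rescale balls of radius $1/R$ to unit size, and apply interior elliptic estimates and Sobolev embedding. This gives
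$$\|u_j\|_{C^3(B_{2R})}\le CR^C\|u_j\|_{L^2(B_{3R},dx)}\le e^{CR^2}.$$
By (3.12), $\mathcal Lu_j$ is supported in $\overline{B}_{2R}$, as is $\beta_0$. Since $R^2\le Cn$, there is $C_3$ such that
$$\beta_1=e^{-C_3n}\psi\beta_0,\qquad\varphi_j=e^{-C_3n}\mathcal Lu_j$$
satisfy $\|\beta_1\|_{C_b^3}\le1$ and $|\varphi_j|_\infty\le1$.

Because $K[\beta_0]1=0$, we have
$$c_k[\beta_0+\varepsilon\beta_1]=\varepsilon K[\beta_0]^{k-1}K[\beta_1]1+O(\varepsilon^2).$$
By (3.13), the coefficient of $\varepsilon^n$ in the polynomial $D_n(\beta_0+\varepsilon\beta_1)$ is $e^{-2C_3n^2}\det(z_j^k)_{1\le j,k\le n}$. By Vandermonde's formula and (3.11), its modulus is at least $e^{-Cn^2}R^{-m_n}$.

A polynomial of degree at most $m$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^m$ on the unit circle, by Bernstein's ellipse inequality. Its coefficients are therefore at most $3^m$ in modulus. So some $\varepsilon\in[-1,1]$ satisfies
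$$|D_n(\beta_0+\varepsilon\beta_1)|\ge3^{-m_n}e^{-Cn^2}R^{-m_n}.$$
Since $R\le Cn^{1/(2d)}$, Proposition 4 follows.

**Step 5) One drift for all orders.** From now on, constants may also depend on $\eta$ and on the drift. Take $j_0\ge2$ large, and let $U_j$ be independent and uniform on $[-1,1]$. Set
$$\beta=\beta_*+\eta\sum_{j\ge j_0}j^{-2}U_j\,\beta^{[2^j]},\qquad\text{so that}\quad\|\beta-\beta_*\|_{C_b^3}\le\eta.$$
Let $n=2^j$, and condition on all the $U_i$ with $i\ne j$. Then $D_n(\beta)$ is a polynomial of degree $m_n$ in $U_j$, with leading coefficient $(\eta j^{-2})^{m_n}D_n(\beta^{[n]})$.

We use Pólya's theorem (see [AZ]): for a monic complex polynomial $p$ of degree $m$, the set $\{t\in\mathbb R:|p(t)|\le r^m\}$ has measure at most $4r$. With $r=j^{-2}$, it gives
$$\mathbb P\big(|D_n(\beta)|\le(\eta j^{-4})^{m_n}|D_n(\beta^{[n]})|\big)\le2j^{-2}.$$
By the Borel–Cantelli lemma, we can fix a realization of $\beta$ such that, for all large $n$ of the form $2^j$,
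$$\log|D_n(\beta)|\ge-\frac{n^2\log n}{4d}-Cn^2\log\log n.\tag{3.14}$$

Let $\Delta_k=\operatorname{dist}_{L^1}(c_k,\mathcal K_{k-1})$, with $\mathcal K_0=\{0\}$. Let $\Lambda\ge1$ bound the norm of $K$ on $L^1$. We have
$$|D_n(\beta)|\le n!\prod_{k\le n}\Delta_k,\qquad\Delta_{k+1}\le\Lambda\Delta_k,\qquad\Delta_k\le C_4^k\,k^{-k/(2d)}.$$
The first inequality follows from column operations, and the second from $K\mathcal K_{k-1}\subset\mathcal K_k$. The third follows from (3.5) and (2.5).

Write $\Delta_k=C_4^kk^{-k/(2d)}e^{-y_k}$, with $y_k\ge0$. Since $\sum_{k\le n}k\log k=\frac12n^2\log n+O(n^2)$, inequality (3.14) gives
$$\sum_{k\le n}y_k\le Cn^2\log\log n.$$
This holds for large dyadic $n$, and hence for all large $n$ because $y_k\ge0$.

Let $p=\lceil n\sqrt{\log\log n/\log n}\,\rceil$. Some $k\in[n,n+p]$ has $y_k\le Cn\sqrt{\log n\log\log n}$. For this $k$ we have $\Delta_n\ge\Lambda^{-p}\Delta_k$ and $k\log k\le n\log n+Cp\log n$. Thus, for all large $n$,
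$$\log\Delta_n\ge-\frac{n\log n}{2d}-Cn\sqrt{\log n\log\log n}.\tag{3.15}$$

**Step 6) Conclusion.** Let $\rho_n=\sum_{k\le n}w_kc_k$ with arbitrary real weights. Integration gives $|1-w_0|\le\|\rho-\rho_n\|_1$. At the cost of a factor $2$, we may therefore assume that $w_0=1$. By (3.2),
$$(I-K)(\rho-\rho_n)=\mathsf q(K)c_1,$$
where $\mathsf q$ is a real polynomial of degree at most $n$ with $\mathsf q(1)=1$.

Write $\mathsf q(x)=\prod_i(x-r_i)/(1-r_i)$. If $|r_i|>2\Lambda$, the operator $(1-r_i)(K-r_i)^{-1}$ has norm at most $3$ on $L^1$. The other roots satisfy $|1-r_i|\le3\Lambda$. Let $\mathsf p$ be the monic real polynomial with these other roots, and let $l$ be its degree. Then
$$\|\mathsf p(K)c_1\|_1\le3^n\Lambda^l\|\mathsf q(K)c_1\|_1.$$
Since $K^{n-l}\mathsf p(K)c_1\in c_{n+1}+\mathcal K_n$, we obtain
$$\Delta_{n+1}\le(3\Lambda)^n\|\mathsf q(K)c_1\|_1\le2\Lambda(3\Lambda)^n\|\rho-\rho_n\|_1.$$
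Together with (3.15), this proves (3.4). The last assertion of Theorem 3 follows from (3.4) and Theorem 2. ∎

## 4 Application to simulation

As in [GS16], the corrections are expectations over an OU process observed at random times. Here that process is $\widehat X$, and no derivative of $\beta$ appears. We use Gamma times instead of exponential ones, in order to absorb the singularity of $H_t$ at $t=0$.

Fix $0<\lambda<\min\operatorname{Re}\operatorname{spec}(A)$. Let $\tau_1,\tau_2,\dots$ have density $\varpi(t)=(\lambda/\pi t)^{1/2}e^{-\lambda t}$, and be independent of each other and of the stationary process $\widehat X$. Put $t_0=0$, $t_i=\tau_1+\dots+\tau_i$ and
$$\xi_k=\prod_{i=1}^k\frac{H_{\tau_i}(\widehat X_{t_i},\widehat X_{t_{i-1}})}{\varpi(\tau_i)}.$$
Sampling $\xi_1,\dots,\xi_n$ takes $n+1$ Gaussian vectors and $n$ evaluations of $\beta$.

**Proposition 5.** *Under (A-i) to (A-iii), the constant $v=\int_0^\infty G(t)^2\varpi(t)^{-1}dt$ is finite, and*
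$$\mathbb E[\xi_k^2]\le(vM^2)^k,\qquad c_k(x)=\mathbb E[\xi_k\mid\widehat X_0=x]\quad\gamma\text{-a.e.}$$
*If $(\xi_l')$ is a second copy, started from the same $\widehat X_0$ and conditionally independent of the first, then $\langle c_k,c_l\rangle=\mathbb E[\xi_k\xi_l']$.*

*Proof.* Proposition 1(iv) shows that $v<\infty$. Given the times, the sequence $(\widehat X_{t_k},\dots,\widehat X_{t_0})$ is a Markov chain with transitions $P_{\tau_k},\dots,P_{\tau_1}$. Condition successively along this chain, using $\mathbb E[H_t(y,X_t)^2\mid X_0=y]\le M^2G(t)^2$. Integrating over the times gives the moment bound.

The formula for $c_k$ follows by induction from (2.3) and the Markov property of $\widehat X$. The last identity follows from conditional independence. ∎

The weights of Theorem 2 and the error indicator $\varepsilon_n$ depend only on the matrix $(\langle c_k,c_l\rangle)_{1\le k,l\le n+1}$. They are thus determined by expectations over the OU process. For given weights and bounded $h$, the variable
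$$h(\widehat X_0)\Big(1+\sum_{k=1}^nw_{n,k}\xi_k\Big)$$
has finite variance, and its mean differs from $\int h\,d\mu^Y$ by at most $\|h\|_2\|\rho-\rho_n\|_2$.

The function $\rho_n$ may take negative values. Since $\rho\ge0$, the probability density $\rho_n^+/\|\rho_n^+\|_1$ is within $2\|\rho-\rho_n\|_1$ of $\rho$ in $L^1$, so it converges at the same rate.

Our theorems concern the truncation error with exact weights. We do not analyse the cost of estimating the least-squares weights, and we report no numerical experiments.
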